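# Resilience of Maximum Likelihood Ranking against Injected Comparisons in Oblivious and Adaptive Settings

Claude

*Autonomous unpublished manuscript*

## Abstract

We study ranking in the Bradley–Terry–Luce (BTL) model when an adversary may add comparisons but cannot tamper with any outcome. For this monotone adversary, Yang, Chen, Orecchia and Ma [YCOM24] reweight the likelihood by semidefinite programming and come within a factor $\log^2 n$ of the optimal sample complexity. Their work leaves open whether the ordinary maximum likelihood estimator (MLE) succeeds. We prove that it does. On every comparison multigraph whose Fisher information has spectral gap $\lambda\gtrsim\log n$, the MLE has entrywise error $O(\sqrt{\log n/\lambda})$, whatever the degrees. For bounded scores it is therefore minimax optimal against monotone adversaries, and it even keeps the sharp threshold for top-$K$ recovery.

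These results concern an adversary who does not see the outcomes. For one who does, we determine the worst-case error of the MLE up to constants. Starting from the random graph $G(n,p)$, it is larger by the factor $\log n/\sqrt{\log(np)}$.

# 1 Introduction

## 1.1 Introduction

Can a leaderboard be spoiled by playing more games? What if every game is fair and every result is recorded, but an interested party decides which additional games take place? Each game carries information, so it is tempting to answer that nothing can go wrong. Yet the known guarantees for the individual scores of the MLE need a balanced schedule. They deteriorate when some items are compared much more often than others.

We first consider the monotone adversary of [YCOM24], who adds comparisons to a random schedule before any outcome is known. The remedy proposed there is to down-weight comparisons until the schedule looks balanced again. We show that no remedy is needed. The ordinary MLE attains the optimal rate without the extra $\log^2 n$ factor, with a better dependence on the range of the scores, and against a stronger adversary who may repeat pairs arbitrarily often.

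We then let the adversary watch the results while scheduling. Such an adversary can look for items that were lucky and arrange further honest games so that their luck accumulates. We prove matching upper and lower bounds on the error that this causes.

## 1.2 Overview

Chapter 2 treats the oblivious setting. After describing the model and earlier work, we prove a bound for arbitrary schedules (Theorem 2.1). From it we derive the optimal rate (Corollary 2.6) and the sharp threshold (Theorem 2.7). Chapter 3 treats the adaptive setting (Theorem 3.1), and Chapter 4 lists what remains open.

# 2 Oblivious Setting

## 2.1 Literature for the Oblivious Setting

### 2.1.1 Setting

There are $n\ge2$ items with unknown scores $\theta^*\in\mathbb R^n$ that sum to zero. A *comparison* is an ordered pair $e=(i,j)$ of distinct items, and we write $\nabla_e x=x_i-x_j$. Its outcome $y_e\in\{0,1\}$ indicates whether $i$ wins. This happens with probability $\sigma(\nabla_e\theta^*)$, where $\sigma(t)=1/(1+e^{-t})$.

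A *design* is a finite list of comparisons, with repetitions allowed. In this chapter the outcomes are independent given the design. The noise of a comparison and its variance are
$$\xi_e=y_e-\sigma(\nabla_e\theta^*),\qquad w_e=\sigma'(\nabla_e\theta^*).$$
With $\kappa=\exp(\max_i\theta_i^*-\min_i\theta_i^*)$, we have $1/(4\kappa)\le w_e\le1/4$.

The *base design* compares each edge of an Erdős–Rényi graph $G\sim G(n,p)$ exactly $L$ times. An *oblivious monotone adversary* sees $G$ and $\theta^*$ and appends any finite list of comparisons before outcomes are drawn. The adversary of [YCOM24] is the special case in which each new pair is compared $L$ times.

**Objective.** The MLE $\hat\theta$ minimizes $\sum_e[\log(1+\exp(\nabla_e\theta))-y_e\nabla_e\theta]$ over vectors that sum to zero. We bound $\|\hat\theta-\theta^*\|_\infty$, read as $\infty$ if no minimizer exists. Number the items so that $\theta_1^*\ge\dots\ge\theta_n^*$, and put $\Delta_K=\theta_K^*-\theta_{K+1}^*$. An error below $\Delta_K/2$ identifies the top $K$ items.

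**Notation.** We write $\mathbf 1_S$ for the indicator vector of $S$, $\mathbf 1$ for the all-ones vector, and $b_e=\mathbf 1_i-\mathbf 1_j$ for $e=(i,j)$. Positive weights $a_e$ define a Laplacian $A=\sum_ea_eb_eb_e^\top$, with pseudoinverse $A^+$ and smallest eigenvalue $\lambda_2(A)$ on $\mathbf 1^\perp$. For connected designs, $A\preceq A'$ implies $A'^+\preceq A^+$.

The Fisher information and its spectral gap are
$$H=\sum_ew_eb_eb_e^\top,\qquad\lambda=\lambda_2(H).$$
We set $\|x\|_H^2=x^\top Hx$ and $R(v)=v^\top H^+v\le\|v\|_2^2/\lambda$. Logarithms are natural unless marked otherwise.

### 2.1.2 Related Work

**On Uniform Sampling.** For bounded $\kappa$, top-$K$ recovery requires $npL\gtrsim\log n/\Delta_K^2$ even without an adversary [CS15]. Chen, Fan, Ma and Wang [CFMW19] showed that the regularized MLE and the spectral method attain this rate. Chen, Gao and Zhang [CGZ22] removed the regularization and found the sharp constant. Both analyses use leave-one-out arguments that rely on the homogeneity of $G(n,p)$.

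**On General Graphs.** Errors of $\ell_2$ type are controlled by the Laplacian spectrum and by effective resistances [SBB+16, HOS20]. Bong and Rinaldo [BR22] proved that the MLE exists with high probability when $\lambda\gtrsim\log n$, and bounded its $\ell_2$ error. Entrywise bounds appear in [LSR22, Che23, YCOM24], but they involve degrees or further quantities of the graph. For instance, the general bound of [YCOM24] with unit weights needs $L$ to grow with the fourth power of the maximum degree, which the adversary controls.

**On Monotone Adversaries.** Semi-random models go back to Blum and Spencer [BS95], and seemingly helpful changes can shift statistical thresholds [MPW16]. For ranking, the closest result is [YCOM24]. If $np\gtrsim\log n$ and $npL\gtrsim\kappa^4\log^3n$, their reweighted MLE has error $O(\kappa\sqrt{\log n/(npL)})$. Spectral ranking in a related model is studied in [LMS26].

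**On Techniques.** Combining a sensitivity estimate with a functional inequality is familiar from stochastic homogenization [GO11]. The entropy method for Bernoulli variables is developed in [BL98, BLM13], and testing an equation against truncations of its solution is the method of De Giorgi and Stampacchia [Sta65]. The sum that we bound in Lemma 2.4 was isolated in [Che23] and bounded in terms of the maximum degree in [YCOM24].

## 2.2 Results in the Oblivious Setting

A linear model shows what to hope for. Suppose each comparison revealed $\nabla_e\theta^*$ plus standard Gaussian noise. The least squares error would then be a centered Gaussian with covariance $(\sum_eb_eb_e^\top)^+$, which can only decrease when comparisons are added.

The MLE is neither linear in the noise nor unbiased. Nevertheless, it obeys the bound that this example suggests.

### 2.2.1 General Designs

**Theorem 2.1.** *There is an absolute constant $C$ such that the following holds for every design and every $\theta^*$. If $x\ge\log n$ and $\lambda\ge Cx$, then with probability at least $1-e^{-x}$,*
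$$\|\hat\theta-\theta^*\|_\infty\le12\sqrt{x/\lambda}.$$

We bound the fluctuation and the bias separately. The fluctuation pays one logarithm for a union bound, and the bias pays one for the length of an electrical flow. Keeping the two apart prevents these logarithms from multiplying.

The objective is strictly convex on $\mathbf 1^\perp$. Hence $\theta^*+\delta$ is the MLE exactly when $\delta\perp\mathbf 1$ solves
$$\sum_e\big[\sigma(\nabla_e\theta^*+\nabla_e\delta)-\sigma(\nabla_e\theta^*)\big]b_e=\sum_e\xi_eb_e.\tag{1}$$

For the analysis we modify this equation far from the truth. Fix $\rho\in(0,1/2]$, let $[t]_\rho$ be the projection of $t$ onto $[-\rho,\rho]$, and define
$$F_e(z)=\int_0^z\sigma'(\nabla_e\theta^*+[t]_\rho)\,dt.$$
Since $|\sigma''|\le\sigma'$ and $e^\rho\le2$,
$$e^{-\rho}w_e\le F_e'\le e^{\rho}w_e,\qquad|F_e(z+h)-F_e(z)-F_e'(z)h|\le w_eh^2.\tag{2}$$
From now on, $\delta$ denotes the solution in $\mathbf 1^\perp$ of
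$$\sum_eF_e(\nabla_e\delta)\,b_e=\sum_e\xi_eb_e.\tag{3}$$
It exists and is unique, because (3) is the first-order condition of a strongly convex function on $\mathbf 1^\perp$. If $\|\delta\|_\infty\le\rho/2$, then $\delta$ also solves (1), so $\hat\theta=\theta^*+\delta$.

Call a Laplacian *admissible* if its weights lie in $[e^{-\rho}w_e,e^\rho w_e]$. For admissible $A$ and $v\perp\mathbf 1$,
$$\|A^+v\|_H^2\le e^\rho\,v^\top A^+v\le e^{2\rho}R(v).\tag{4}$$
In particular, $\|A^+b_e\|_H^2\le8/\lambda$.

The first lemma controls the effect of reversing an outcome. Each reversal changes the Hessian in its own way, so a bound on the derivative of $\delta$ would not suffice. We instead bound the sum of squared effects in terms of itself.

**Lemma 2.2 (Sensitivity).** *Let $\lambda\ge16$ and $\omega=e^{2\rho}(1+16/\lambda)^2\le4e$. Fix any outcomes, and let $u^e$ be the change in $\delta$ when $y_e$ alone is reversed. Then for every $v\perp\mathbf 1$,*
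$$\max_e|v^\top u^e|\le\frac{3\|v\|_2}{\lambda},\qquad V(v):=\sum_ew_e(v^\top u^e)^2\le\omega R(v).$$

*Proof.* Subtracting the two instances of (3) gives
$$\sum_f\big[F_f(\nabla_f\delta+\nabla_fu^e)-F_f(\nabla_f\delta)\big]b_f=\pm b_e.\tag{5}$$
By the mean value theorem, the left side is an admissible Laplacian applied to $u^e$. So (4) gives $\|u^e\|_H^2\le8/\lambda$. Hence $\|u^e\|_2\le\sqrt8/\lambda$, which proves the first claim.

Let $A=\sum_fF_f'(\nabla_f\delta)b_fb_f^\top$. This Laplacian is admissible and does not depend on $e$. By (2) and (5),
$$Au^e=\pm b_e-\sum_f\tau_f^eb_f,\qquad|\tau_f^e|\le w_f(\nabla_fu^e)^2.$$
Taking the inner product with $\phi=A^+v$ yields
$$v^\top u^e=\pm\nabla_e\phi-\sum_f\tau_f^e\nabla_f\phi.$$
By Cauchy–Schwarz and $\|u^e\|_H^2\le8/\lambda$,
$$\Big(\sum_f\tau_f^e\nabla_f\phi\Big)^2\le\frac8\lambda\sum_fw_f(\nabla_fu^e)^2(\nabla_f\phi)^2.$$

Multiply this by $w_e$ and sum over $e$. The sum $\sum_ew_e(\nabla_fu^e)^2$ that appears is $V(b_f)$. With $V_*=\max_fV(b_f)$, the result is therefore at most $8V_*\|\phi\|_H^2/\lambda$. Minkowski's inequality gives
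$$\sqrt{V(v)}\le\|\phi\|_H\Big(1+\sqrt{8V_*/\lambda}\Big).\tag{6}$$
Choose for $v$ the vector $b_f$ that attains $V_*$. Then $\sqrt{V_*}\le\sqrt{8/\lambda}+(8/\lambda)\sqrt{V_*}$, so $\sqrt{V_*}\le2\sqrt{8/\lambda}$. Substituting this and (4) into (6) proves the second claim. ∎

**Lemma 2.3 (Fluctuation).** *Let $\lambda\ge16$, $v\perp\mathbf 1$ and $s\ge0$. Then*
$$\log\mathbb E\exp\big(s\,v^\top(\delta-\mathbb E\delta)\big)\le\frac{s^2}{2}\,e^{3s\|v\|_2/\lambda}\,\omega R(v).$$
*In particular, $\operatorname{Var}(v^\top\delta)\le\omega R(v)$.*

*Proof.* Put $Z=v^\top\delta$ and $M=3\|v\|_2/\lambda$. Write $\operatorname{Ent}X=\mathbb E[X\log X]-\mathbb EX\log\mathbb EX$, and use a subscript $e$ when only $y_e$ is averaged.

Given the other outcomes, $Z$ is affine in $y_e$, with a slope $D_e$ such that $|D_e|=|v^\top u^e|\le M$. For $t\ge0$, the function $k(t)=\log\mathbb E_ee^{tZ}$ satisfies
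$$k''(t)=D_e^2\,\sigma'(\nabla_e\theta^*+tD_e)\le w_eD_e^2e^{tM}.$$
Therefore
$$\frac{\operatorname{Ent}_ee^{sZ}}{\mathbb E_ee^{sZ}}=sk'(s)-k(s)=\int_0^stk''(t)\,dt\le\frac{s^2}2e^{sM}w_eD_e^2.$$

Entropy is subadditive over independent variables: $\operatorname{Ent}X\le\sum_e\mathbb E\operatorname{Ent}_eX$ [BLM13, Theorem 4.10]. As $D_e$ does not depend on $y_e$, Lemma 2.2 gives
$$\operatorname{Ent}e^{sZ}\le\frac{s^2}2e^{sM}\,\mathbb E\Big[e^{sZ}\sum_ew_eD_e^2\Big]\le\frac{s^2}2e^{sM}\omega R(v)\,\mathbb Ee^{sZ}.$$
For $\psi(s)=\log\mathbb Ee^{s(Z-\mathbb EZ)}$, this says $(\psi(s)/s)'\le e^{sM}\omega R(v)/2$. Integrating from $0$ proves the first claim, and letting $s\to0$ proves the second. ∎

The next lemma is deterministic. It bounds the length of a unit electrical flow, when each edge is measured by its effective resistance, with no assumption on degrees.

**Lemma 2.4 (Flow length).** *Let $A$ be a Laplacian with weights $a_e$ and $\mu=\lambda_2(A)>0$. Put $R_e=b_e^\top A^+b_e$ and $\phi=A^+(\mathbf 1_i-\mathbf 1_j)$. Then*
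$$\sum_ea_eR_e|\nabla_e\phi|\le\frac{40\log n}{\mu}.$$

*Proof.* Shift $\phi$ so that $0$ is a median of its entries. We use three facts.

(i) *For $t>0$, each of the sets $\{\phi\ge t\}$ and $\{\phi\le-t\}$ has at most $2/(\mu t)$ elements.* Let $g$ be $\phi$ truncated to $[0,t]$, and let $N=|\{\phi\ge t\}|$. Then $g^\top Ag\le g^\top A\phi=g_i-g_j\le t$. Since $g$ vanishes on at least $n/2$ items,
$$g^\top Ag\ge\frac\mu n\sum_{k<l}(g_k-g_l)^2\ge\frac{\mu Nt^2}2.$$
This bounds $N$, and the other set is symmetric. In particular, $\|\phi\|_\infty\le2/\mu$.

(ii) *The comparisons inside any set $S$ satisfy $\sum a_eR_e\le|S|$.* This is a form of Foster's theorem [Fos49]. Their Laplacian $A_S$ has rank at most $|S|$ and satisfies $A_S\preceq A$, and the sum equals $\operatorname{tr}(A^+A_S)$.

(iii) *The comparisons leaving $S=\{\phi>t\}$ or $S=\{\phi<-t\}$ satisfy $\sum a_e|\nabla_e\phi|\le1$.* Oriented outward, their differences all have the same sign. So the sum equals $|\mathbf 1_S^\top A\phi|\le1$.

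Let $t_k=2^k/(\mu n)$ and $m=\lceil\log_2(2n)\rceil$. Partition the items into the $2m+1$ bands $\{|\phi|\le t_0\}$ and $\{t_k<\pm\phi\le t_{k+1}\}$ for $0\le k<m$. The size of each band times its width is at most $2/\mu$. This is immediate for the middle band and follows from (i) for the others. By (ii), the comparisons inside one band contribute at most $2/\mu$.

Every other comparison leaves one of the $2m$ sets $\{\pm\phi>t_k\}$. By (iii) and $R_e\le2/\mu$, each of these sets accounts for at most $2/\mu$. The total is at most $(8m+2)/\mu\le40\log n/\mu$. ∎

**Lemma 2.5 (Bias).** *If $\lambda\ge16$, then $\|\mathbb E\delta\|_\infty\le3520\log n/\lambda$.*

*Proof.* Put $\bar\delta=\mathbb E\delta$. By (2) and Lemma 2.3,
$$\mathbb EF_e(\nabla_e\delta)=F_e(\nabla_e\bar\delta)+\tau_e,\qquad|\tau_e|\le w_e\operatorname{Var}(\nabla_e\delta)\le11\,w_eR(b_e).$$
Write $F_e(\nabla_e\bar\delta)=a_e\nabla_e\bar\delta$, where the $a_e$ are the weights of an admissible Laplacian $A$. Then $\lambda_2(A)\ge\lambda/2$ and $|\tau_e|\le44\,a_e\,b_e^\top A^+b_e$.

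Taking expectations in (3) gives $A\bar\delta=-\sum_e\tau_eb_e$. With $\phi=A^+(\mathbf 1_i-\mathbf 1_j)$, Lemma 2.4 yields
$$|\bar\delta_i-\bar\delta_j|=\Big|\sum_e\tau_e\nabla_e\phi\Big|\le44\cdot\frac{80\log n}{\lambda}.$$
The claim follows because the entries of $\bar\delta$ sum to zero. ∎

*Proof of Theorem 2.1.* Take $v=\pm(\mathbf 1_i-\mathbf 1/n)$, so that $v^\top\delta=\pm\delta_i$ and $\|v\|_2\le1$. For $s\le\lambda/6$, the bound in Lemma 2.3 is at most $9s^2/\lambda$.

Let $z=x+\log(2n)\le3x$ and $s=\sqrt{\lambda z}/3$, which is at most $\lambda/6$ for large $C$. Markov's inequality gives
$$\mathbb P\big(\pm(\delta_i-\mathbb E\delta_i)\ge6\sqrt{z/\lambda}\big)\le e^{-z}.$$
By a union bound and Lemma 2.5, with probability at least $1-e^{-x}$,
$$\|\delta\|_\infty\le6\sqrt{3x/\lambda}+3520\,x/\lambda\le12\sqrt{x/\lambda}.\tag{7}$$
This holds for each choice of $\rho\in(0,1/2]$. For $\rho=1/2$ and large $C$, the right side is at most $\rho/2$, so $\hat\theta=\theta^*+\delta$. ∎

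### 2.2.2 Monotone Adversaries

Theorem 2.1 depends on the design only through $\lambda$, which added comparisons cannot decrease. It remains to study the base design.

We use the matrix Chernoff bound [Tro12]. Suppose independent positive semidefinite matrices of dimension at most $n$ have norm at most $\beta$, and their expectations sum to the identity. Then their sum has an eigenvalue below $1-\epsilon$ with probability at most $n\exp(-\epsilon^2/(2\beta))$.

**Corollary 2.6.** *There is an absolute constant $C$ such that the following holds. If $np\ge C\log n$ and $npL\ge C\kappa\log n$, then against every oblivious monotone adversary, with probability at least $1-n^{-10}$,*
$$\|\hat\theta-\theta^*\|_\infty\le C\sqrt{\frac{\kappa\log n}{npL}}.$$

*Proof.* Apply the matrix Chernoff bound on $\mathbf 1^\perp$ with $\beta=2/(np)$. It shows that the unweighted Laplacian of $G$ has gap at least $np/2$ with probability at least $1-n^{-11}$. On this event $\lambda\ge npL/(8\kappa)$, whatever is added. Condition on the design and apply Theorem 2.1 with $x=11\log n$. ∎

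For bounded $\kappa$, the MLE thus finds the top $K$ items once $npL\gtrsim\log n/\Delta_K^2$, matching the lower bound of [CS15]. The leading constant survives as well.

**Theorem 2.7.** *Let $n\to\infty$ with $\kappa$ bounded and $np/\log n\to\infty$. Put $J=pL\sum_j\sigma'(\theta_K^*-\theta_j^*)$. Suppose that, for a fixed $\epsilon>0$,*
$$\Delta_K\ge(1+\epsilon)\,\frac{\sqrt{2\log K}+\sqrt{2\log(n-K)}}{\sqrt J}.$$
*Then against every oblivious monotone adversary, the MLE identifies the top $K$ items with probability $1-o(1)$.*

*Proof.* Let $\bar H$ be the expected Fisher information of the base design, so that $\lambda_2(\bar H)\ge npL/(4\kappa)$. Normalize by $\bar H$ and apply the matrix Chernoff bound with $\beta=2\kappa/(np)$. With probability $1-o(1)$ we get $H\succeq(1-o(1))\bar H$. Condition on such a design.

Let $\alpha=\sqrt{\log n/(npL)}\to0$ and $\rho=\sqrt\alpha$. Then $\omega=1+o(1)$ and $J\asymp npL$. By (7), with probability $1-o(1)$ we have $\|\delta\|_\infty\le C'\alpha\le\rho/2$ for a constant $C'$, and so $\hat\theta=\theta^*+\delta$. Call an item $i$ *borderline* if $|\theta_i^*-\theta_K^*|\le2C'\alpha$. On this event, a pair $i\le K<j$ can be misordered only if both items are borderline.

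Fix a borderline item $i$. Then $\bar H_{ii}=(1+o(1))J$. Write
$$v=\mathbf 1_i-\mathbf 1/n=\bar H\mathbf 1_i/\bar H_{ii}+v'.$$
Here $v'\perp\mathbf 1$, and its entries are $O(1/n)$ because all weights of $\bar H$ are comparable. The triangle inequality gives
$$\sqrt{v^\top\bar H^+v}\le\bar H_{ii}^{-1/2}+\frac{\|v'\|_2}{\sqrt{\lambda_2(\bar H)}}=\frac{1+o(1)}{\sqrt J}.$$
Hence $R(v)\le(1+o(1))/J$.

For $t\asymp\alpha$, apply Lemma 2.3 with $s=Jt=o(\lambda)$. The bias is $O(\alpha^2)=o(t)$ by Lemma 2.5, so
$$\mathbb P(\pm\delta_i\ge t)\le\exp\big(-(1-o(1))Jt^2/2\big).$$
For $1\le N\le n$, define
$$t(N)=J^{-1/2}\Big((1+\tfrac\epsilon2)\sqrt{2\log N}+\tfrac\epsilon4\sqrt{\log n}\Big).$$
By a union bound, with probability $1-o(1)$ every borderline $i\le K$ has $\delta_i>-t(K)$, and every borderline $j>K$ has $\delta_j<t(n-K)$. Since $\max(K,n-K)\ge\sqrt n$, we have $t(K)+t(n-K)\le\Delta_K$. So no pair $i\le K<j$ is misordered. ∎

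**Remark.** We have $J\ge pL[K\sigma'(\theta_1^*-\theta_K^*)+(n-K)\sigma'(\theta_K^*-\theta_n^*)]$. Replacing $J$ by the least value of this expression for a given range of scores gives the threshold of [CGZ22]. They show that it is optimal for $K\to\infty$ even without an adversary.

# 3 Adaptive Setting

## 3.1 Literature for the Adaptive Setting

### 3.1.1 Setting

We now let the schedule depend on the results. No outcome is falsified or withheld.

> **Protocol (Adaptive monotone adversary)**
> 1. The adversary sees $G\sim G(n,p)$ and $\theta^*$.
> 2. In each round, it chooses a comparison $e$ using all earlier outcomes.
> 3. Given the past, nature draws $y_e$ from the Bernoulli distribution with mean $\sigma(\nabla_e\theta^*)$.
> 4. The adversary stops after at most $n^6L$ rounds, which must include the whole base design.
> 5. The MLE is computed from all outcomes.

Any larger fixed power of $n$ in the budget would only change the constants. Throughout this chapter, $d=np$ and $\kappa\le\kappa_0$ for a fixed $\kappa_0\ge2$.

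### 3.1.2 Related Work

**On Adaptive Designs.** Self-normalized inequalities give confidence sets for adaptively collected data [APS11]. In general linear regression, adaptivity can inflate the squared error in a fixed direction by a factor of the order of the dimension [Lat23]. Here the dimension is $n-1$, so this leaves room for a large loss.

**On Adaptive Insertions.** In classification, correctly labeled points inserted after seeing the sample can make known optimal learners lose a logarithmic factor or more [LPS26]. There the labels are deterministic and the adversary reacts to the inputs. Our adversary reacts to the noise.

## 3.2 Extension to the Adaptive Setting

Lemmas 2.3 and 2.5 needed the design to be fixed before the noise. This raises the question:

> *How far can the MLE be pushed by honest comparisons that are chosen adaptively?*

**Theorem 3.1.** *There are constants $C,c>0$, depending only on $\kappa_0$, such that the following holds for large $n$. Suppose that $np\ge C\log n$ and*
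$$r:=\sqrt{\frac{\log n}{npL}}\cdot\frac{\log n}{\sqrt{\log(np)}}\le c.$$

*(a) Against every adaptive monotone adversary, $\|\hat\theta-\theta^*\|_\infty\le Cr$ with probability at least $1-n^{-10}$.*

*(b) For every $\theta^*$ with $\kappa\le\kappa_0$, some adaptive monotone adversary forces $\|\hat\theta-\theta^*\|_\infty\ge cr$ with probability at least $1-n^{-9}$.*

Besides the inequalities of Chernoff and Hoeffding, the proof uses three published results.

- **Self-normalized bound** [APS11, Theorem 1]. Let $x_t$ be predictable vectors, and let $\xi_t$ be martingale differences that are conditionally $\frac12$-sub-Gaussian. Put $Z_t=\sum_{s\le t}\xi_sx_s$ and $M_t=M_0+\sum_{s\le t}x_sx_s^\top$ for a fixed $M_0\succ0$. With probability at least $1-\beta$, for all $t$,
$$Z_t^\top M_t^{-1}Z_t\le\tfrac14\log\frac{\det M_t}{\det M_0}+\tfrac12\log\frac1\beta.$$
- **Adjacency bound** [LR15, Theorem 5.2]. If $d\ge\log n$, the adjacency matrix $X$ of $G$ satisfies $\|X-\mathbb EX\|\le C_0\sqrt d$ with probability at least $1-n^{-12}$, for an absolute constant $C_0$.
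- **Reverse Chernoff bound** [KY15]. Let $Y$ be the average of $W$ independent Bernoulli variables with mean $q\le\frac12$. If $0<\epsilon\le\frac12$ and $\epsilon^2qW\ge3$, then each of the events $Y\ge(1+\epsilon)q$ and $Y\le(1-\epsilon)q$ has probability at least $\exp(-9\epsilon^2qW)$.

**Lemma 3.2.** *There is an absolute $c_0\in(0,1)$ such that, for large $n$ and $d\ge C\log n$, the following hold with probability at least $1-n^{-11}$.*

1. *All degrees of $G$ are at most $2d$, and its Laplacian has gap at least $d/2$.*
2. *If $S\subseteq S'$ and $|S'|\le\min(n/2,\,c_0d|S|)$, then at least $d|S|/4$ edges of $G$ join $S$ to the complement of $S'$.*

*Proof.* The scalar and matrix Chernoff bounds give the first claim, and also a minimum degree of at least $0.9d$. By the adjacency bound, the number of edges in the second claim is at least
$$0.9d|S|-\mathbf 1_S^\top X\mathbf 1_{S'}\ge0.9d|S|-p|S||S'|-C_0\sqrt{d|S||S'|}\ge(0.4-C_0\sqrt{c_0})\,d|S|.$$
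Choose $c_0$ with $C_0\sqrt{c_0}\le0.15$. ∎

**Lemma 3.3.** *Against every adaptive monotone adversary, with probability at least $1-n^{-11}$, all $g\in\mathbb R^n$ satisfy*
$$\Big(\sum_e\xi_e\nabla_eg\Big)^2\le9\,|\operatorname{supp}g|\,\log n\,\Big(\sum_e(\nabla_eg)^2+L\|g\|_2^2\Big).$$

*Proof.* For each nonempty set $S$, apply the self-normalized bound to the vectors $b_e$ restricted to $S$, with $M_0=LI$ and $\beta=n^{-13|S|}$. By Hadamard's inequality, the ratio of determinants is at most $(1+n^6)^{|S|}$. The right side of the bound is therefore at most $9|S|\log n$.

Cauchy–Schwarz now gives the claim for all $g$ supported on $S$. The failure probabilities sum to at most $\sum_{s\ge1}n^{-12s}\le n^{-11}$. ∎

*Proof of Theorem 3.1(a).* Work on the events of Lemmas 3.2 and 3.3. Let $\delta$ solve (3) for the realized design with $\rho=1/2$. Then
$$F_e(\nabla_e\delta)=a_e\nabla_e\delta\quad\text{with}\quad\frac1{8\kappa_0}\le a_e\le\frac14.\tag{8}$$

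Sort the items by decreasing $\delta$. Put $N=\lfloor n/2\rfloor+1$, $m=\lceil\log_2N\rceil$ and $s_k=\min(2^k,N)$. Let $q_k$ be the $s_k$-th largest entry of $\delta$, and let $\ell=\lfloor\log_2(c_0d)\rfloor\asymp\log d$.

Fix $0\le k<j\le\min(k+\ell,m)$. Let $g$ be $\delta-q_{k+1}$ truncated to $[0,q_k-q_{k+1}]$, so that $|\operatorname{supp}g|\le2s_k$. Put $Q=\sum_e\nabla_e\delta\,\nabla_eg$. Each term of $Q$ is at least $(\nabla_eg)^2\ge0$.

Apply Lemma 3.2 with $S$ the first $s_k$ items and $S'$ the first $s_j-1$ items. On an edge from $S$ to the complement of $S'$, we have $\nabla_eg=q_k-q_{k+1}$ and $\nabla_e\delta\ge q_k-q_j$. Hence
$$Q\ge\frac{dLs_k}4(q_k-q_{k+1})(q_k-q_j).\tag{9}$$
In particular, $L\|g\|_2^2\le2Ls_k(q_k-q_{k+1})^2\le Q$, since $d\ge8$.

Take the inner product of (3) with $g$. By (8) and Lemma 3.3,
$$\frac Q{8\kappa_0}\le\sum_e\xi_e\nabla_eg\le6\sqrt{s_kQ\log n}.$$
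So $Q\le2304\,\kappa_0^2s_k\log n$, and (9) gives
$$(q_k-q_{k+1})(q_k-q_j)\le B:=\frac{10^4\kappa_0^2\log n}{dL}.$$

It follows that $(q_k-q_j)^2-(q_{k+1}-q_j)^2\le2B$. Telescoping gives $q_k-q_j\le\sqrt{2\ell B}$ whenever $0\le j-k\le\ell$. Therefore
$$q_0-q_m\le\lceil m/\ell\rceil\sqrt{2\ell B}=O(r).$$

The same argument applies to $-\delta$. The $N$-th largest entry is at most the $N$-th smallest, so $\max_i\delta_i-\min_i\delta_i=O(r)$. Thus $\|\delta\|_\infty\le Cr$. This is at most $1/4$ for small $c$, and then $\hat\theta=\theta^*+\delta$. ∎

The attack in part (b) has an electrical picture. A pair in which one item was unusually lucky acts as a battery, and a pair that is compared very often acts as a wire. The adversary first finds batteries and then wires them in series. The base comparisons drain the circuit, so the number of parallel batteries doubles from each stage to the next.

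*Proof of Theorem 3.1(b).* In this part, set
$$C_1=10^6\kappa_0^2,\qquad\ell=\lceil\log_2(32d)\rceil,\qquad m=\lfloor\tfrac14\log_2n\rfloor,$$
$$W=\lceil C_1\ell dL\rceil,\qquad\eta=\sqrt{\frac{\log n}{72\kappa_0W}}.$$
Then $m\eta\asymp r$. The adversary runs the base design and ignores its outcomes. If the construction below cannot be completed, it stops.

*Step 1: Finding lucky pairs.* Form $\lfloor n/2\rfloor$ disjoint ordered pairs and compare each $W$ times. Call a pair *charged* if the average of its $W$ noise terms is at least $\eta$.

The smaller winning probability $q$ of a pair is at least $1/(2\kappa_0)$. For large $n$, the reverse Chernoff bound applies with $\epsilon=\eta/q$. It shows that each pair is charged with probability at least $\exp(-18\kappa_0\eta^2W)=n^{-1/4}$. Hence there are at least $\sqrt n$ charged pairs, except with probability $\exp(-\Omega(n^{3/4}))$.

*Step 2: Choosing the stages.* Put $S_k=\emptyset$ for $k<0$. For $k=0,\dots,m-1$, build $S_k$ as follows.

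1. Take $S_{k-1}$ together with all $G$-neighbors of $S_{k-\ell}$.
2. Add the partner from Step 1, if there is one, of each of these items.
3. Choose a family $P_k$ of $2^k$ charged pairs disjoint from the resulting set, and add the first item of each.

We claim that $|S_k|\le4\cdot2^k$. By induction, the set after the second operation has size at most
$$4\cdot2^{k-1}+2^{k-1}+2\cdot2d\cdot4\cdot2^{k-\ell}\le3\cdot2^k.$$
As $4\cdot2^k\le\sqrt n$, enough charged pairs remain for the third operation, and the claim follows.

Let $S_m$ be the set of all items, and let $U_k=S_k\setminus S_{k-1}$ for $0\le k\le m$. The construction has two properties.

- The only pairs from Step 1 that $S_k$ separates are those of $P_k$. They lead from $U_k$ to $U_{k+1}$.
- An edge of $G$ joins groups $U_k$ and $U_j$ only if $|k-j|\le\ell$.

*Step 3: Wiring.* Choose a representative $z_k\in U_k$, and compare it $n^2W$ times with every other member of $U_k$. For large $n$, the total number of comparisons is below $n^6L$.

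*Step 4: Each group moves together.* Work on the events used in part (a), so that $\hat\theta=\theta^*+\delta$ and (8) holds. Put $\mathcal E=\sum_e(\nabla_e\delta)^2$. Lemma 3.2 gives $\mathcal E\ge L\|\delta\|_2^2$. Taking the inner product of (3) with $\delta$ and using Lemma 3.3 gives
$$\frac{\mathcal E}{8\kappa_0}\le\sqrt{18\,n\,\mathcal E\log n},$$
so $\mathcal E=O(n\log n)$.

Let $\zeta=\max_k\max_{i\in U_k}|\delta_i-\delta_{z_k}|$. By Step 3, $n^2W\zeta^2\le\mathcal E$. Hence $\zeta=O(\eta/\sqrt n)$.

*Step 5: Each stage adds error.* Put $\gamma_k=\delta_{z_k}-\delta_{z_{k+1}}$ and $\Gamma=\max_{k<m}|\gamma_k|$. Fix $k<m$, and orient the comparisons leaving $S_k$ outward. The inner product of (3) with $\mathbf 1_{S_k}$ is
$$\sum_{e\text{ leaves }S_k}a_e\nabla_e\delta=\sum_{e\text{ leaves }S_k}\xi_e.\tag{10}$$
No comparison from Step 3 occurs here. There are $2^kW$ comparisons from $P_k$, each with $|\nabla_e\delta-\gamma_k|\le2\zeta$. There are at most $8dL2^k\le8\cdot2^kW/(C_1\ell)$ base comparisons, each with $|\nabla_e\delta|\le\ell\Gamma+2\zeta$.

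By Hoeffding's inequality, a sum of $T$ independent noise terms exceeds $\sqrt{7T\log n}$ in absolute value with probability at most $2n^{-14}$. Apply this to every pair in Step 1. Apply it also to the base comparisons leaving each $S_k$, which is valid because these sets do not depend on the base outcomes.

On these events, the average noise $\eta_k$ of the comparisons from $P_k$ lies in $[\eta,\,23\sqrt{\kappa_0}\,\eta]$. Let $\bar a_k\in[1/(8\kappa_0),1/4]$ be the average of their coefficients $a_e$. Dividing (10) by $2^kW$ gives, for large $n$,
$$|\bar a_k\gamma_k-\eta_k|\le\frac\zeta2+\frac{2(\ell\Gamma+2\zeta)}{C_1\ell}+\sqrt{\frac{56\log n}{C_1W}}\le\frac{2\Gamma}{C_1}+\frac\eta4.\tag{11}$$

At an index that attains $\Gamma$, inequality (11) implies $\Gamma/(16\kappa_0)\le24\sqrt{\kappa_0}\,\eta$. Hence $2\Gamma/C_1\le\eta/4$. Using (11) again gives $\bar a_k\gamma_k\ge\eta/2$, and so $\gamma_k\ge2\eta$ for every $k<m$. Summing over the stages,
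$$\delta_{z_0}-\delta_{z_m}\ge2m\eta.\tag{12}$$
Thus $\|\hat\theta-\theta^*\|_\infty\ge m\eta\ge cr$. The failure probabilities sum to less than $n^{-9}$. ∎

**Remark.** The same rate governs top-$K$ recovery. Under the hypotheses of Theorem 3.1, part (a) gives recovery whenever $\Delta_K>2Cr$.

Conversely, let $K=\lfloor n/2\rfloor$ and let the scores take two values that differ by $cr/2$. In Step 1, form each pair with a lower item first and a top item second. Then $z_0$ is a lower item, and we may take $z_m$ to be the second item of a pair in $P_{m-1}$. By (12), the MLE ranks $z_0$ above the top item $z_m$.

# 4 Conclusion

## 4.1 Next Steps

- **Other estimators in the adaptive setting.** Theorem 3.1(b) is a statement about the MLE. We do not know whether another estimator that sees only the win counts can attain the oblivious rate.
- **Other comparison models.** Lemma 2.2 uses that the outcomes enter the score equation additively. The Thurstone and Plackett–Luce models would need a different sensitivity estimate.
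- **Confidence intervals.** Our bias bound is negligible compared with $\lambda^{-1/2}$ once $\lambda\gg\log^2n$. It would be useful to know whether the usual intervals remain valid against a monotone adversary for smaller $\lambda$.

## 4.2 Conclusion

A spectral gap of order $\log n$ in the Fisher information suffices for an entrywise bound on the Bradley–Terry–Luce MLE, however unbalanced the schedule is. Added comparisons cannot reduce this gap. The ordinary MLE therefore keeps both its optimal rate and its sharp recovery threshold against an oblivious monotone adversary. An adversary who watches the outcomes can increase the error by a factor of order $\log n/\sqrt{\log(np)}$, and within a polynomial budget by no more.
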